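# EXPLODING POSTERIORS IN GAUSSIAN PROCESS REGRESSION WITH UNKNOWN HYPERPARAMETERS

Claude

*Autonomous unpublished manuscript*

When the covariates are random, consistency of Gaussian process regression is often proved in the Hellinger metric or in another metric that ignores the size of rare errors. We show that this restriction cannot be removed for the most widely used model. The model has a squared-exponential covariance function whose amplitude, length scale and noise level are learned from the data, with a heavy-tailed prior such as the inverse gamma or half-Cauchy on the amplitude. Its posterior is Hellinger consistent at a polynomial rate, whatever the prior on the length scale. Yet with uniform covariates and correctly specified normal errors, the $L^1$ errors of the posterior and of its mean can grow like $\exp(n^\kappa)$ almost surely. This happens for the regression function $\sqrt{x_1}$ in every dimension $d\ge6$. We find the smoothness threshold that separates $L^2$ consistency from explosion, and we show that a light-tailed prior on the amplitude prevents the failure under a uniform design.

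*AMS subject classifications.* Primary 62G20, 62G08; secondary 60G15, 41A17.

*Key words and phrases.* Almost sure consistency, Hellinger metric, Hyperparameters, $L^1$ metric, Marginal likelihood, Random design.

**1. Introduction.** This paper asks whether a Gaussian process posterior that learns the joint distribution of a covariate and a response also learns the regression function in the usual integrated norms. The two tasks differ because sample paths have no uniform bound. A function can be enormous on a set of tiny probability and still generate nearly the right joint distribution.

The difficulty was identified by Choi and Schervish (2004); see also Choi and Schervish (2007). For covariates drawn from a distribution $Q$, they proved almost sure consistency in the Hellinger metric and in a metric $d_Q$ for convergence in probability. They obtained $L^1(Q)$ consistency after conditioning the prior on a known bound. They attributed the gap to functions that are large only where a random sample is unlikely to fall. Their list of open problems includes multidimensional covariates, rates, and covariance functions with unknown parameters.

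Later work has followed two routes. One gives $L^1(Q)$ or $L^2(Q)$ rates for Gaussian process priors whose covariance is known or follows a prescribed sequence; see van der Vaart and van Zanten (2011), Pati, Bhattacharya and Cheng (2015) and Rosa (2025). The other allows unknown hyperparameters in settings where rare large errors do not count. Van der Vaart and van Zanten (2009) measure regression error at the design points, and Szabó, van der Vaart and van Zanten (2013) estimate the amplitude in white noise. Yang and Dunson (2016) and Castillo and Randrianarisoa (2024) truncate the sample paths. For the squared-exponential covariance, Karvonen and Oates (2026) study the very fast decay of the conditional variance, and Qaqish, Banerjee and Li (2026) study hyperparameter estimation when the data come from the process itself. None of these results says whether truncation is needed when all the hyperparameters are learned.

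We show that it is. Let the covariates be uniform on $[0,1]^d$ with $d\ge6$, and let the responses be $\sqrt{x_1}$ plus normal noise. Use a squared-exponential covariance, inverse gamma priors on the two variances, and any prior at all on the length scale. The posterior is then Hellinger consistent, but its $L^1$ distance from the truth grows faster than every power of $n$, almost surely. The posterior mean behaves in the same way. Even the Bayes estimate of the single number $\mathrm E Y$ diverges, although the sample average estimates it at rate $n^{-1/2}$. For $d\le4$ the same procedure is $L^2$ consistent. We know of no earlier result of this kind for a correctly specified Gaussian process model.

The cause is that the marginal likelihood selects an exponentially large amplitude, and the process then behaves like a polynomial of high degree with a flat prior. Two ingredients of this explanation are known. Barthelmé et al. (2023) relate Gaussian process regression to polynomial regression in a limit of the hyperparameters at fixed sample size. Polynomial fits of too high a degree are unstable near the boundary, as quantified by Platte, Trefethen and Kuijlaars (2011) and Cohen, Davenport and Leviatan (2013). Our contribution is to prove that the posterior itself enters the unstable regime, even when short length scales are available to it, and to determine when it does so.

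Section 2 specifies the model, and Section 3 compares the metrics. Section 4 contains the consistency theorems. Section 5 contains the main theorem, on explosion, and a remedy. Examples follow in Section 6 and open questions in Section 7. All proofs are in the appendix.

**2. The model.** Let $T=[0,1]^d$. The observations are
$$Y_i=\eta_0(X_i)+\sigma_0e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent standard normal variables, independent of the covariates. We write $P_0$ for the law of the whole sequence and $\mathcal D_n$ for the first $n$ pairs.

**Assumption RD.** The covariates are independent with distribution $Q$. For some $a\ge0$, the density of $Q$ lies between two positive multiples of $|x-\mathbf 1|^a$, where $\mathbf 1=(1,\dots,1)$.

The main case is $a=0$, which covers the uniform distribution. Positive values of $a$ let the density vanish at one corner.

The statistician uses $N(0,\sigma^2)$ errors and the prior
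$$\eta\mid\theta\sim GP(0,R_\theta),\qquad R_\theta(x,x')=\tau^2\exp\left(-\tfrac12A^2|x-x'|^2\right),\qquad \theta=(\tau,A,\sigma)\sim\pi .$$
Here $\tau>0$ is the amplitude, $\sigma>0$, and the inverse length scale $A$ ranges over a nonempty Borel set $\mathcal A\subset(0,\infty)$.

**Assumption P.** The parameters $\tau$, $A$ and $\sigma$ are independent under $\pi$, and $\int\tau^\delta d\pi<\infty$ for some $\delta\in(0,1)$. There is $c>0$ such that $\pi(|\sigma-\sigma_0|\le u)\ge cu$ for all small $u$.

**Assumption H.** There is $C$ such that $\pi(t\le\log\tau\le2t)\ge\exp(-Ct^2)$ for all large $t$.

Nothing is assumed about the prior of $A$. We write $\Pi(\cdot\mid\mathcal D_n)$ for the posterior and $\hat\eta_n$ for the posterior mean of $\eta$.

**3. Topologies on the set of regression functions.** Let $\|\cdot\|_p$ be the norm of $L^p(Q)$. Define
$$d_Q(\eta,\eta_0)=\inf\{\epsilon:Q(|\eta-\eta_0|>\epsilon)<\epsilon\},\qquad \|g\|_*^2=\int\min(g^2,1)\,dQ .$$
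The functional $\|\cdot\|_*$ satisfies the triangle inequality, and Markov's inequality gives $d_Q(\eta,\eta_0)\le\|\eta-\eta_0\|_*^{2/3}$. By the formula for the affinity of two normal densities, the Hellinger distance between the joint laws of $(X,Y)$ under $(\eta,\sigma)$ and $(\eta_0,\sigma_0)$ is at most a constant times
$$\|\eta-\eta_0\|_*+\min(|\sigma-\sigma_0|,1). \tag{1}$$
Thus (1) controls both of the weak metrics.

For the negative result we use the mean response
$$J(\eta)=\int\eta\,dQ .$$
Since $\|\eta-\eta_0\|_p\ge|J(\eta)-J(\eta_0)|$, divergence of $J(\eta)$ implies divergence in $L^p(Q)$ for every $p\ge1$.

**4. Consistency theorems.** Smoothness will be measured by polynomial approximation. Unless stated otherwise, a polynomial of degree $k$ has degree at most $k$ in each variable. Let $s>0$.

**Assumption S($s$).** The function $\eta_0$ is bounded and is not zero almost everywhere. There are polynomials $p_k$ of degree $k$, uniformly bounded on $T$, with $\int_T(p_k-\eta_0)^2dx=O(k^{-2s})$.

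By Jackson's theorem, every nonzero function in the Hölder class $C^s(T)$ qualifies. Put
$$\epsilon_n=n^{-s/(2s+d+1)},\qquad s_*=\frac{d-1}2+a .$$
Throughout, $u_n\lesssim v_n$ means that $u_n\le(\log n)^Cv_n$ for some constant $C$ and all large $n$.

**Theorem 1.** *Under Assumptions RD, P, H and S($s$),*
$$\mathrm E\left[\|\eta-\eta_0\|_*+\min(|\sigma-\sigma_0|,1)\mid\mathcal D_n\right]\lesssim\epsilon_n\quad a.s.[P_0].$$
*In particular, the posterior is almost surely consistent in $d_Q$ and in the Hellinger metric.*

**Theorem 2.** *If in addition $s>s_*$, then*
$$\mathrm E\left[\|\eta-\eta_0\|_1\mid\mathcal D_n\right]\lesssim\epsilon_n\quad\text{and}\quad\mathrm E\left[\|\eta-\eta_0\|_2\mid\mathcal D_n\right]\to0\quad a.s.[P_0].$$

By Jensen's inequality, Theorem 2 also applies to $\hat\eta_n$. The rate $\epsilon_n$ holds for every prior on $A$, and particular priors may do better.

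**5. Explosion below the threshold.** Our main result shows that the condition $s>s_*$ marks a real change of behavior.

**Theorem 3.** *Suppose that Assumptions RD, P and H hold. If $d=1$, suppose also that $\mathcal A$ is bounded. Let*
$$\eta_0(x)=c_0x_1^\beta+h(x),$$
*where $c_0\ne0$, $\beta>0$ is not an integer, and $h\in C^r(T)$ for an integer $r>2\beta+1$. Then Assumption S($s$) holds with $s=2\beta+1$, so Theorem 1 applies. If $s<s_*$, then*
$$\kappa_*=\frac1{2s+d+1}-\frac1{2(d+a)}$$
*is positive, and for every $\kappa\in(0,\kappa_*)$ the following hold a.s.$[P_0]$:*

(a) $\Pi\{|J(\eta)|\le\exp(n^\kappa)\mid\mathcal D_n\}\to0$;

(b) $|J(\hat\eta_n)|>\exp(n^\kappa)$ *for all large $n$.*

Assumption S($s$) becomes stronger as $s$ increases. Choosing $2\beta+1$ just below $s_*$ therefore gives the following.

**Corollary 1.** *Suppose that Assumptions RD, P and H hold, with $d\ge2$ and $s_*>1$. If $s>s_*$, the posterior is almost surely $L^1(Q)$ and $L^2(Q)$ consistent at every function satisfying Assumption S($s$). If $s<s_*$, there are functions satisfying Assumption S($s$) at which both errors tend to infinity almost surely.*

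The heavy tail of the amplitude prior is responsible.

**Theorem 4.** *Suppose that Assumption RD holds with $a=0$ and that Assumption P holds. Let $A^d$ have a gamma distribution, and let $\int\exp(\tau^{q})\,d\pi<\infty$ for some $q>0$. If $\eta_0$ is a nonzero element of $C^\alpha(T)$, for any $\alpha>0$, then*
$$\mathrm E\left[\|\eta-\eta_0\|_1\mid\mathcal D_n\right]\lesssim n^{-\alpha/(2\alpha+d)}\quad\text{and}\quad\mathrm E\left[\|\eta-\eta_0\|_2\mid\mathcal D_n\right]\to0\quad a.s.[P_0].$$

**Remark 1.** Hyperparameters are often chosen by maximizing the marginal likelihood. Let $\hat\theta_n$ attain at least half of its supremum over $(0,\infty)\times\mathcal A\times(0,\infty)$. Theorems 1, 2 and 3(a) then hold for the plug-in posterior $\Pi(\cdot\mid\hat\theta_n,\mathcal D_n)$. This is verified in Section A.4.

**6. Examples.**

6.1. *Priors.* Assumption H and the moment condition in Assumption P hold if $\tau^2$ is inverse gamma, or if $\tau$ is half-Cauchy, half-$t$ or lognormal. The condition on $\sigma$ holds for any positive continuous density, and also when $\sigma_0$ is known. Half-normal, exponential and gamma priors on $\tau$ fall under Theorem 4.

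6.2. *Uniform covariates.* Here $s_*=(d-1)/2$. For $\eta_0(x)=x_1^\beta$, the posterior is $L^2$ consistent if $d<4\beta+3$ and explodes if $d>4\beta+3$. For $\sqrt{x_1}$ this means consistency when $d\le4$ and explosion when $d\ge6$. For the continuously differentiable function $x_1^{3/2}$, the two ranges are $d\le8$ and $d\ge10$. Since $c_0$ may be arbitrarily small, the functions at which explosion occurs are dense in $C(T)$ for every $d\ge4$.

6.3. *One covariate.* Take $d=1$, a fixed length scale, $\eta_0(x)=x^{3/2}$ and the design density $6(1-x)^5$. Then $s=4<5=s_*$. With a known amplitude, this example meets the assumptions of the random design theorems of Choi and Schervish (2004). With an inverse gamma prior on $\tau^2$, the $d_Q$ and Hellinger conclusions remain true, while the $L^1$ error diverges.

**7. Discussion.** A comparison of two costs explains Theorem 3. Suppose that the fit must resolve a boundary layer of width $k^{-2}$. Shortening the length scale introduces about $k^{2d}$ effective parameters, and the log marginal likelihood pays for each of them. Raising the amplitude to about $e^k$ makes polynomials of degree about $k$ available. These resolve the same layer at a cost of about $k^{d+1}$, which is smaller when $d\ge2$. The selected degree is about $n^{1/(2s+d+1)}$. A uniform sample leaves an empty region of width about $n^{-1/d}$ at each corner. Once this width exceeds $k^{-2}$, a polynomial can be bounded at all the design points and exponentially large in the corner.

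Several questions remain. We have not decided the boundary case $s=s_*$, and we do not claim that $\kappa_*$ is the best exponent. The exponent is small in our examples, and the theorems give no information about moderate sample sizes. Theorem 3(b) is proved only for the fully Bayesian mean. Finally, the proofs use normal errors and a single length scale, so Laplace errors and separate length scales for the coordinates would need further arguments.

## APPENDIX

**A.1. Overview of proofs.** Sections A.2 and A.3 collect facts about the covariance, the design and the noise. Section A.4 confines the posterior of $\theta$ to a set $\Theta_n$ that depends only on the design. Section A.5 describes the elements of $\Theta_n$. The theorems are proved in Sections A.6–A.8.

Let $N=\lceil n^{1/(2s+d+1)}\rceil$ and $D=d+a$. Then $\epsilon_n$ has the order of $N^{-s}$, and $n\epsilon_n^2$ has the order of $N^{d+1}$. The positive constants $c$ and $C$ may change from line to line. Like the constants in $\lesssim$, they do not depend on $n$, $\theta$ or the data. All statements are for large $n$.

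A bold letter $\mathbf g$ denotes the vector $(g(X_i))_{i\le n}$, and $\|g\|_n^2=|\mathbf g|^2/n$. Let $K=(R_\theta(X_i,X_j))$ and $\Sigma=K+\sigma^2I$. Let $\Lambda_\theta$ be the ratio of the $N(0,\Sigma)$ density to the $N(\boldsymbol\eta_0,\sigma_0^2I)$ density, evaluated at $Y=(Y_i)$. The posterior of $\theta$ is proportional to $\Lambda_\theta\,d\pi$. If $\lambda_i$ are the eigenvalues of $\Sigma$, a Gaussian integral over $Y$, given the design, yields $\mathrm E_0\Lambda_\theta^{1/2}=e^{-B(\theta)}$, where
$$B(\theta)=\tfrac14\boldsymbol\eta_0'(\Sigma+\sigma_0^2I)^{-1}\boldsymbol\eta_0+\tfrac12\sum_i\log\cosh\left(\tfrac12\log(\lambda_i/\sigma_0^2)\right). \tag{2}$$
Since $\log\cosh u\ge|u|-\log2$,
$$\max_i|\log(\lambda_i/\sigma_0^2)|\le4B+2,\qquad\sum_i|\log(\lambda_i/\sigma_0^2)|\le4B+2n. \tag{3}$$
Also, if $K$ has $l$ eigenvalues that are at least $\mu\ge2\sigma_0^2$, then
$$B(\theta)\ge c\,l\log(\mu/\sigma_0^2). \tag{4}$$

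Let $\mathbb H_\theta$ be the reproducing kernel Hilbert space of $R_\theta$, with norm $\|\cdot\|_\theta$. Write $\mathrm E_\theta$ for expectation given $\theta$ and $\mathcal D_n$. We use the standard formulas of Gaussian conditioning. First,
$$y'\Sigma^{-1}y=\min_{g\in\mathbb H_\theta}\left\{|y-\mathbf g|^2/\sigma^2+\|g\|_\theta^2\right\}. \tag{5}$$
Next, let $F$ be a bounded linear functional on $\mathbb H_\theta$. Its norm $\|F\|_\theta$ is the prior standard deviation of $F(\eta)$. Given $\theta$ and $\mathcal D_n$, the variable $F(\eta)$ is normal with a mean $w'Y$ and a variance $\gamma^2$, where $w$ and $\gamma$ do not depend on $Y$. They satisfy
$$\mathrm E_\theta F(\eta)^2\le\|F\|_\theta^2\,(1+Y'\Sigma^{-1}Y), \tag{6}$$
$$\gamma^2=\sup_{g}\frac{F(g)^2}{\|g\|_\theta^2+|\mathbf g|^2/\sigma^2}=\sup_g\frac{(F(g)-w'\mathbf g)^2}{\|g\|_\theta^2}+\sigma^2|w|^2. \tag{7}$$

**A.2. The covariance function and polynomials.** Divide $T$ into $m^d$ equal cubes. Let $V_{m,k}$ be the space of functions that are polynomials of degree $k$ on each cube. Its dimension is $m^d(k+1)^d$. With each $\theta$ we associate
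$$L=\log n+\log_+\tau,\qquad b=1+\log_+(1/A),\qquad m=\lceil A/\sqrt L\rceil,\qquad k=\lceil(2d+7)L/b\rceil,$$
and the space $V_\theta=V_{m,k}$. Let $\mathcal P_\theta g\in V_\theta$ consist of the Taylor polynomials of degree $k$ of $g$ at the centers of the cubes.

**Lemma 1.** (a) *Let $0<A_0\le\min(A,1)$, let $p$ be a polynomial of degree $j$, and let $f(x)=p(x)e^{-A_0^2|x|^2/2}$. Then*
$$\|f\|_\theta\le\tau^{-1}(A/A_0)^{d/2}\{C(j+1)/A_0\}^{dj}\sup_T|p|.$$
(b) *For every $\theta$ and $g\in\mathbb H_\theta$, $\sup_T|g-\mathcal P_\theta g|\le n^{-5}\|g\|_\theta$.*

**Proof.** Expanding $\exp(A^2x\cdot x')$ shows that the functions $\tau A^{|\nu|}(\nu!)^{-1/2}x^\nu e^{-A^2|x|^2/2}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathbb H_\theta$ (Steinwart, Hush and Scovel, 2006). The coefficients of $p$ are at most $C^j\sup_T|p|$, and $\nu!\le(j+1)^{dj}$ for the indices that occur. This proves (a) when $A=A_0$. The spectral density of the correlation function is the $N(0,A^2I)$ density $\phi_A$, and $\phi_{A_0}\le(A/A_0)^d\phi_A$. Replacing $A_0$ by $A$ in the covariance therefore multiplies norms by at most $(A/A_0)^{d/2}$.

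By the same basis and the Cauchy–Schwarz inequality, $g$ extends to an entire function with $|g(z)|\le\tau\|g\|_\theta\exp(A^2|\mathrm{Im}\,z|^2)$. Consider the polydisc of radius $e^b/(2m)$ about the center of a cube. Since $Ae^b/(2m)\le e\sqrt L/2$ and $\tau\le e^L$, we have $|g|\le e^{(2d+1)L}\|g\|_\theta$ there. Cauchy's estimates bound the Taylor remainder on the cube by
$$e^{(2d+1)L}\|g\|_\theta\sum_{\max_i\nu_i>k}e^{-b|\nu|}\le d2^de^{-6L}\|g\|_\theta\le n^{-5}\|g\|_\theta.\qquad\square$$

For a function space $V$, let $P_V$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf v:v\in V\}$. Part (b) says that $\eta(x)-\mathcal P_\theta\eta(x)$ has prior variance at most $n^{-10}$. Hence
$$\mathrm{tr}\,(I-P_{V_\theta})K(I-P_{V_\theta})\le n^{-9}, \tag{8}$$
and $K$ has at most $\dim V_\theta$ eigenvalues above $n^{-9}$.

The next bound is of a standard type in scattered data approximation; see Wendland (2005, Chapter 12).

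**Lemma 2.** *If the points $x_i$ are at mutual distances at least $u$, and $Au\le1$, then all eigenvalues of $(R_\theta(x_i,x_j))$ are at least $c\tau^2\exp\{-C/(Au)^2\}$.*

**Proof.** Take a smooth, even, real function $\chi\ne0$ supported in $\{|x|<1/2\}$. Choose $M$ so large that $\psi=(1+M^{-2}\Delta)(\chi*\chi)$ is positive at $0$. The Fourier transform of $\psi$ is bounded, and it is nonpositive for $|\xi|>M$. Fourier inversion gives, for real $z_j$,
$$\psi(0)\sum_jz_j^2=\sum_{j,l}z_jz_l\,\psi\Big(\frac{x_j-x_l}u\Big)\le Cu^d\int_{|\xi|\le M/u}\Big|\sum_jz_je^{i\xi\cdot x_j}\Big|^2d\xi .$$
On the domain of integration, $u^d\le C\exp\{M^2/(2A^2u^2)\}\phi_A(\xi)$. The spectral representation of $R_\theta$ completes the proof. $\square$

We also use the Remez inequality of Brudnyi and Ganzburg (1973). Suppose that $p$ has total degree $j$, and that $|p|\le t$ on a convex body in $\mathbb R^d$ except on a subset of relative volume $z<1$. Then $|p|\le t\,\mathsf T_j\{(1+z^{1/d})/(1-z^{1/d})\}$ on the whole body, where $\mathsf T_j$ is the Chebyshev polynomial. For $z\le1/2$ this gives
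$$|p|\le t\exp\left(Cjz^{1/(2d)}\right). \tag{9}$$

**A.3. The design and the noise.** Under Assumption RD, a cube of side $u$ in $T$ has probability at least $cu^D$. A set of probability $z$ has volume at most $Cz^{d/D}$, as one sees by splitting it at distance $z^{1/D}$ from $\mathbf 1$. Let $Q_n$ be the empirical distribution of the covariates, and put
$$u_0=(n^{-1}\log^2n)^{1/d},\qquad\rho=(n\log^2n)^{-1/D},\qquad\ell(x)=\sum_{i=1}^d(1-x_i).$$

**Lemma 3.** *Almost surely, $\|\eta_0\|_n\to\|\eta_0\|_2$, and the following hold for all large $n$.*

(a) *The design points are at mutual distances at least $n^{-4}$. Every cube of side $u$ contains at most $C(nu^d+\log n)$ of them. Every cube of side $u_0$ in $[0,1/2]^d$ contains at least one.*

(b) *If $V=V_{m,k}$ has dimension at most $n$, $g\in V+\mathbb R\eta_0$ and $t\ge0$, then*
$$Q(|g|>t)\le2Q_n(|g|>t)+Cn^{-1}\dim V\log n .$$

(c) *If $k\ge1$ and $(mk^2)^D\le n/\log^4n$, then $\|v\|_2^2\le(1+1/\log n)\|v\|_n^2$ for all $v\in V_{m,k}$.*

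(d) *$\ell(X_i)>\rho$ for all $i\le n$.*

(e) *Under Assumption S($s$), $|\mathbf p_N-\boldsymbol\eta_0|^2\le CN^{d+1}$.*

**Proof.** The limit follows from the strong law. The first statement in (a) fails with probability $O(n^{-2})$. The other two follow from binomial tail bounds and a union bound over dyadic cubes of side at least $1/(2n)$. Part (e) follows from Bernstein's inequality for bounded summands. In these cases, and in (b) and (c), the failure probabilities are summable, so the Borel–Cantelli lemma applies.

For (b) we use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). For a class of sets with shatter function $\mathcal S$, the probability that some member satisfies $Q-Q_n>u\sqrt Q$ is at most $4\mathcal S(2n)e^{-nu^2/4}$. Each set in (b) is a union of two positivity sets of functions in $V+\mathbb R\eta_0$, so $\log\mathcal S(2n)\le C\dim V\log n$. Take $u^2=C'n^{-1}\dim V\log n$ with $C'$ large, and sum over the at most $n^2$ spaces. Finally, $Q-Q_n\le u\sqrt Q$ implies $Q\le2Q_n+u^2$.

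For (c) we follow Cohen, Davenport and Leviatan (2013). By Markov's inequality for derivatives of polynomials, $|v|\ge\frac12\sup|v|$ on some cube of side $c/(mk^2)$. Hence $\sup v^2\le\Gamma\|v\|_2^2$ with $\Gamma=C(mk^2)^D$. Consider the empirical Gram matrix of an $L^2(Q)$-orthonormal basis of $V_{m,k}$. By the matrix Chernoff inequality (Tropp, 2012), it has an eigenvalue below $1-t$ with probability at most $\dim V_{m,k}\exp\{-nt^2/(2\Gamma)\}$. Take $t=1/(2\log n)$ and sum over $m$ and $k$.

For (d), the sets $\{\ell\le\rho\}$ decrease to $\{\mathbf 1\}$ as $n$ grows, and their probabilities $O(\rho^D)$ are summable. Thus $X_n$ lies in the $n$th set only finitely often, and (d) follows by monotonicity. $\square$

From now on we condition on a design sequence with these properties. The next proof uses bracketing of likelihood ratios in the manner of Wong and Shen (1995).

**Lemma 4.** *There is a set $G_n\subset\mathbb R^n$ with $P_0(Y\notin G_n)\le Cn^{-2}$ such that the following hold for $Y\in G_n$.*

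(a) *$|e|^2\le2n$, and $|P_Ve|^2\le C(\dim V+\log n)$ for every $V=V_{m,k}$ of dimension at most $n$. Under Assumption S($s$), also $|e'(\mathbf p_N-\boldsymbol\eta_0)|\le N^{d+1}$.*

(b) *$\Lambda_\theta\le\exp\{-(2-\delta)B(\theta)\}$ whenever $B(\theta)\ge\log^2n$.*

**Proof.** Part (a) follows from normal and chi-squared tail bounds.

For (b), fix an integer $j\ge\log^2n-1$ and consider the parameters with $j\le B(\theta)<j+1$. By (3), they satisfy $e^{-5j}I\le\Sigma\le e^{5j}I$, and so $\tau^2+\sigma^2\le e^{5j}$. Divide $[-10j,10j]$ into intervals of length $1/(n^2j)$, and add the two remaining half-lines. Applying this partition to $\log\tau$, $\log A$ and $\log\sigma$ divides these parameters into at most $C(nj)^6$ cells.

Let $\theta_1$ and $\theta_2$ lie in one cell. We claim that their correlation matrices $W_i=K_i/\tau_i^2$ satisfy
$$W_1\le(1+Cn^{-2})W_2+e^{-14j}I .$$
If both values of $A$ are at most $e^{-10j}$, then all entries of both matrices are within $de^{-20j}$ of $1$. If both are at least $e^{10j}$, then Lemma 3(a) shows that all off-diagonal entries are below $e^{-20j}$. In the remaining case, $\phi_{A_1}(\xi)\le(1+Cn^{-2})\phi_{A_2}(\xi)$ for $|\xi|^2\le60jA_1^2$. The other frequencies contribute to $W_1$ a matrix of norm at most $n2^{d/2}e^{-15j}$. This proves the claim.

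A value of $\tau$ or $\sigma$ below $e^{-10j}$ contributes at most $ne^{-20j}$ to the norm of $\Sigma$. Therefore
$$\Sigma_1\le(1+Cn^{-2})\Sigma_2+2e^{-9j}I\le(1+1/n)\Sigma_2,$$
and the same holds with the indices exchanged.

Fix $\theta_2$ in the cell. Every $N(0,\Sigma)$ density from the cell is then at most $3$ times the $N(0,(1+1/n)\Sigma_2)$ density. Formula (2), evaluated at the latter covariance, is at least $(1-1/n)j-1$. Thus $\mathrm E_0\sup\Lambda_\theta^{1/2}\le Ce^{-(1-1/n)j}$, where the supremum is over the cell. Markov's inequality gives
$$P_0\left(\sup\Lambda_\theta>e^{-(2-\delta)(j+1)}\right)\le Ce^{-(\delta/2-1/n)j}.$$
The sum over cells and over $j$ is $O(n^{-2})$. $\square$

Almost surely, $Y\in G_n$ for all large $n$. On $G_n$ we have $|Y|^2\le Cn$.

**A.4. Locating the hyperparameters.**

**Lemma 5.** *Under Assumptions P, H and S($s$), there is a sequence $M_n=N^{d+1}(\log n)^C$ such that, on $G_n$,*
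$$\int\Lambda_\theta\,d\pi\ge e^{-M_n}. \tag{10}$$

**Proof.** Choose $0<A_1\le A_2$ with $\pi(A_1\le A\le A_2)>0$. Let $t=C_1N\log n$, with $C_1$ large. Consider the parameters with
$$A_1\le A\le A_2,\qquad t\le\log\tau\le2t,\qquad|\sigma-\sigma_0|\le1/n .$$
Their prior probability is at least $\exp(-CN^2\log^2n)$.

Put $A_0=\min(A_1,1)$ and
$$g(x)=p_N(x)\,e^{-A_0^2|x|^2/2}\sum_{i\le N}\frac{(A_0^2|x|^2/2)^i}{i!}.$$
Then $\sup_T|g-p_N|\le1/n$, and $\|g\|_\theta\le1$ by Lemma 1(a). By (5) and Lemmas 3(e) and 4(a),
$$Y'\Sigma^{-1}Y\le|e|^2+CN^{d+1}.$$
For these parameters, $m=1$ and $k\le CL\lesssim N$. So (8) gives $\log\det(\Sigma/\sigma_0^2)\le CL\dim V_\theta\lesssim N^{d+1}$. The result now follows from
$$-2\log\Lambda_\theta=\log\det(\Sigma/\sigma_0^2)+Y'\Sigma^{-1}Y-|e|^2.\qquad\square \tag{11}$$

Define
$$\Theta_n=\{\theta\in(0,\infty)\times\mathcal A\times(0,\infty):B(\theta)\le M_n\log n\}.$$
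This set does not depend on $Y$.

**Lemma 6.** *If Assumption P and (10) hold and $Y\in G_n$, then*
$$\mathrm E\left[(1+\|\eta\|_2)1\{\theta\notin\Theta_n\}\mid\mathcal D_n\right]\le e^{-M_n}.$$

**Proof.** Let $\theta\notin\Theta_n$ and $z=-\log\Lambda_\theta$. By Lemma 4(b), $z\ge(2-\delta)B\ge M_n\log n$. By (3) and (11), $Y'\Sigma^{-1}Y\le4n+6z$. By (3) again, $\tau\le Ce^{2B}$, and hence $\tau^{1-\delta}\le Ce^{(1-\delta/2)z}$. Applying (6) to point evaluations gives
$$\Lambda_\theta\,\mathrm E_\theta(1+\|\eta\|_2)\le e^{-z}+C\tau^\delta(n+z)^{1/2}e^{-\delta z/2}\le(1+\tau^\delta)e^{-3M_n}.$$
Integrate with respect to $\pi$ and divide by (10). $\square$

Theorems 1, 2 and 3(a) will be proved conditionally on $\theta$, uniformly over $\Theta_n$. This also proves Remark 1. Indeed, (10) gives $\Lambda_{\hat\theta_n}\ge e^{-M_n}/2$, so $\hat\theta_n\in\Theta_n$ by Lemma 4(b).

**A.5. The structure of $\Theta_n$.** In this section we use only that $\eta_0$ is bounded and nonzero and that $B(\theta)\lesssim N^{d+1}$. Recall that $N^{d+1}\le n^{1-c}$.

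**Lemma 7.** *For $\theta\in\Theta_n$, we have $A^d\le n$ and*
$$(mk)^dL\lesssim N^{d+1},\qquad k\lesssim N,\qquad mk^2\lesssim N^2 .$$

**Proof.** *Step 1: $A^d\lesssim N^{d+1}$.* We may assume that $A\ge1$. Since every $\lambda_i\ge\sigma^2$, the second term of (2) forces $\sigma\le2\sigma_0$. Since $|\boldsymbol\eta_0|^2\ge cn$, the first term then forces the largest eigenvalue $\mu_1$ of $K$ to be at least $n^c$.

Put $\omega=\max(1,n/A^d)$. Bounding the row sums of $K$ with Lemma 3(a) gives $\mu_1\le C\tau^2\omega\log n$. Now divide $T$ into at most $(2A)^d$ cubes of side at most $1/A$. By the Cauchy–Schwarz inequality, at least $cn\omega$ ordered pairs $(X_i,X_j)$, including those with $i=j$, share a cube. Hence $\mathrm{tr}\,K^2\ge c_1\tau^4n\omega$.

Because $\mathrm{tr}\,K=n\tau^2$, the eigenvalues below $c_1\tau^2\omega/2$ account for at most half of this lower bound. So at least $cn/(\omega\log^2n)$ eigenvalues are no smaller than
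$$c_1\tau^2\omega/2\ge c\mu_1/\log n\ge2\sigma_0^2 .$$
By (4), $\min(n,A^d)=n/\omega\lesssim N^{d+1}$, which proves the claim.

If $L<\log^2n$, then $k\lesssim1$ and $m\le1+A$, so $(mk)^dL\lesssim N^{d+1}$ already follows. In Steps 2 and 3 we assume that $L\ge\log^2n$, so that $\tau=e^L/n$.

*Step 2: $(A\sqrt L)^dL\lesssim N^{d+1}$.* Let $u=\max\{C_2/(A\sqrt L),u_0\}$, with $C_2$ large. Step 1 gives $Au\le1$. By Lemma 3(a), there are at least $cu^{-d}$ design points at mutual distances at least $u$. Lemma 2 and interlacing show that $K$ has at least $cu^{-d}$ eigenvalues above $c\tau^2e^{-L/4}\ge e^L$. So $u^{-d}L\lesssim N^{d+1}$ by (4). This excludes $u=u_0$ and proves the claim.

*Step 3: $k^dL\lesssim N^{d+1}$.* With $c_2$ small, let
$$j=\min\left\{\lfloor c_2L/(b\log n)\rfloor,\ \lfloor1/u_0\rfloor-1\right\}.$$
Let $p$ have degree $j$, and put $t=\max_i|p(X_i)|$. Lemma 3(b) gives $Q(|p|>t)\le C/\log n$. Hence $\sup_T|p|\le C^jt$ by (9).

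Let $f=pe^{-A_0^2|x|^2/2}$ with $A_0=\min(A,1)$. Lemma 1(a) and Step 1 give
$$|\mathbf f|\ge e^{-d/2}t\ge c\tau n^{-1/2}\exp(-Cjb\log n)\|f\|_\theta\ge e^{L/2}\|f\|_\theta .$$
These functions form a space of dimension $(j+1)^d$. The matrix $K$ is the evaluation map $f\mapsto\mathbf f$ composed with its adjoint, so it has at least $(j+1)^d$ eigenvalues no smaller than $e^L$. Thus $(j+1)^dL\lesssim N^{d+1}$ by (4). This excludes the second alternative in the definition of $j$. Therefore $k\lesssim j+1$, and the claim follows.

*Step 4.* If $m=1$, Step 3 gives $(mk)^dL\lesssim N^{d+1}$. If $m>1$, then $mk\le CA\sqrt L$, and Step 2 gives the same bound. So the bound holds for all $\theta\in\Theta_n$. Since $k\le CL$, it implies $k\lesssim N$ and
$$(mk^2)^d=(mk)^dk\cdot k^{d-1}\lesssim N^{2d}.\qquad\square$$

**Lemma 8.** *Let $\theta\in\Theta_n$, $Y\in G_n$ and $v=\mathcal P_\theta\eta$. Then $|\sigma-\sigma_0|\lesssim\epsilon_n$, and*
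$$\sup_x\mathrm E_\theta\{\eta(x)-v(x)\}^2\le n^{-8},\qquad\mathrm E_\theta\|v-\eta_0\|_n^2+\mathrm E_\theta\|v-\eta_0\|_*^2\lesssim\epsilon_n^2 .$$

**Proof.** Lemma 7 gives $\dim V_\theta\lesssim N^{d+1}$. By (8), at least $n/2$ eigenvalues of $\Sigma$ lie in $[\sigma^2,\sigma^2+n^{-9}]$. The bound on $\sigma$ now follows from (2). Consequently $Y'\Sigma^{-1}Y\le Cn$, and the bound on $\eta-v$ follows from (6) and Lemma 1(b).

Let $S=K\Sigma^{-1}$ and $P=P_{V_\theta}$. The conditional posterior of $\boldsymbol\eta$ is $N(SY,\sigma^2S)$. Since $S^2\le S\le I$ and $S\le K/\sigma^2$, inequality (8) gives $\mathrm{tr}\,S\le\dim V_\theta+1$ and $|Se|\le|Pe|+1$. Moreover,
$$|(I-S)\boldsymbol\eta_0|^2\le\sigma^2\boldsymbol\eta_0'\Sigma^{-1}\boldsymbol\eta_0\le CB(\theta).$$
Together with Lemma 4(a), these bounds give $\mathrm E_\theta\|\eta-\eta_0\|_n^2\lesssim\epsilon_n^2$. The same bound then holds for $v$.

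Finally, integrate the inequality of Lemma 3(b) against $2t\,dt$ on $[0,1]$. This yields
$$\|v-\eta_0\|_*^2\le2\|v-\eta_0\|_n^2+Cn^{-1}\dim V_\theta\log n.\qquad\square$$

**A.6. Proofs of Theorems 1 and 2.** Theorem 1 follows from Lemmas 5, 6 and 8.

If $s>s_*$, then $N^{2D}\le n^{1-c}$. By Lemma 7, Lemma 3(c) applies to $V_\theta$ for every $\theta\in\Theta_n$. Lemma 8 and the limit $\|\eta_0\|_n\to\|\eta_0\|_2$ then give
$$\mathrm E_\theta\|\eta\|_2^2\le\|\eta_0\|_2^2+o(1),$$
uniformly over $\Theta_n$.

For any $g$, splitting the integral at $|g|=1$ gives $\|g\|_1\le\|g\|_*(1+\|g\|_2)$. So $\mathrm E_\theta\|\eta-\eta_0\|_1\lesssim\epsilon_n$ by the Cauchy–Schwarz inequality. Expanding the square gives
$$\mathrm E_\theta\|\eta-\eta_0\|_2^2\le\mathrm E_\theta\|\eta\|_2^2-\|\eta_0\|_2^2+2\sup_T|\eta_0|\;\mathrm E_\theta\|\eta-\eta_0\|_1\le o(1).$$
Lemma 6 accounts for the parameters outside $\Theta_n$. $\square$

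**A.7. Proof of Theorem 3.** We use two classical facts, both in DeVore and Lorentz (1993). The first is Müntz's formula: the distance in $L^2[0,1]$ from $x^\beta$ to the polynomials of degree $j$ is
$$(2\beta+1)^{-1/2}\prod_{i=0}^j\frac{|\beta-i|}{\beta+i+1}. \tag{12}$$
For noninteger $\beta$, this lies between two positive multiples of $j^{-s}$, where $s=2\beta+1$. The second is Jackson's theorem. For $j\ge r$, the function $h$ can be approximated on a cube or segment of side $u$ by a polynomial of degree $j$, with uniform error at most $C(u/j)^r$.

The best $L^2[0,1]$ approximations to $x^\beta$ of degrees $j$ and $2j$ differ by $O(j^{-s})$ in $L^2$. Expanding in Legendre polynomials shows that they differ by $O(j^{1-s})$ uniformly. Since $s>1$, the approximations of dyadic degree are uniformly bounded. With Jackson's theorem, this verifies Assumption S($s$).

The next lemma shows that no choice of length scale avoids a large amplitude.

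**Lemma 9.** *Under the conditions of Theorem 3, every $\theta\in\Theta_n$ satisfies*
$$m\lesssim1,\qquad b\lesssim1,\qquad N\lesssim\log\tau\lesssim N .$$

**Proof.** By Lemma 8, some $v\in V_\theta$ has $\|v-\eta_0\|_*\lesssim N^{-s}$. The design density is bounded below on $[0,1/2]^d$. By Fubini's theorem, that cube contains a segment $I=[0,1/(2m)]\times\{x'\}$ with
$$\int_I\min\{(v-\eta_0)^2,1\}\,dx_1\lesssim N^{-2s}. \tag{13}$$
Put $j=k+\lceil\log n\rceil$. On $I$, the function $v$ is a polynomial of degree at most $j$. Rescaling (12) and applying Jackson's theorem to $h$, we obtain
$$\Big(\int_I(v-\eta_0)^2dx_1\Big)^{1/2}\ge cm^{-s/2}j^{-s}-Cm^{-r-1/2}j^{-r}\ge c'(mj^2)^{-s/2}, \tag{14}$$
because $r>s$ and $j\ge\log n$.

Suppose that the part of $I$ where $|v-\eta_0|>1$ has length at most $1/(mj^2)$. Then $|v|\le C$ on $I$, by (9) in one dimension. The integrals in (13) and (14) therefore differ by at most a constant factor, so $N^2\lesssim mj^2$. If that part is longer, (13) gives $N^{2s}\lesssim mj^2$. In both cases,
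$$N^2\lesssim mk^2 .$$

If $d\ge2$, combine this with $(mk)^dk\lesssim N^{d+1}$ from Lemma 7. The result is $N^{d-1}\lesssim k^{d-1}$, that is, $N\lesssim k$. If $d=1$, then $m=1$ because $\mathcal A$ is bounded and $L\ge\log n$, and again $N\lesssim k$.

Lemma 7 now gives $m^dL\lesssim N$. Since $k$ is large, its definition gives $L\ge cbk$. The three conclusions follow. $\square$

*A function that the data cannot detect.* By Lemmas 7 and 9, there is a number $A_0=\exp\{-(\log n)^C\}$ such that $A_0\le A\le n$ throughout $\Theta_n$. Fix $\kappa_1\in(\kappa,\kappa_*)$ and let $j=\lceil n^{\kappa_1+1/(2D)}\rceil$. Then $j\le Nn^{-c}$. Define
$$f(x)=\mathsf T_j\Big(1+\frac{\rho-\ell(x)}d\Big)e^{-A_0^2|x|^2/2}.$$
This function does not depend on $\theta$.

Where $\ell\ge\rho$, the argument of $\mathsf T_j$ lies in $[0,1]$, so $|f|\le1$. By Lemma 3(d), $|\mathbf f|\le\sqrt n$. Where $\ell<\rho$, the function $f$ is positive. On $\{\ell\le\rho/2\}$, a set of probability at least $c\rho^D$, it exceeds $c\exp(cj\sqrt\rho)$. Hence
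$$J(f)\ge\exp\left(n^{\kappa_1}/\log^2n\right). \tag{15}$$
On the other hand, Lemma 1(a) gives $\|f\|_\theta\le\tau^{-1}\exp\{j(\log n)^C\}$. By Lemma 9,
$$\zeta:=\sup_{\theta\in\Theta_n}\|f\|_\theta\le\exp\{-N(\log n)^{-C}\}. \tag{16}$$

*Proof of (a).* Given $\theta$ and the data, $J(\eta)$ is normal with a mean $w_\theta'Y$ and a standard deviation $\gamma_\theta$. Taking $g=f$ in (7) gives $\gamma_\theta\ge J(f)/n$ on $\Theta_n$. The conditional probability that $|J(\eta)|\le\exp(n^\kappa)$ is therefore at most $n\exp(n^\kappa)/J(f)$, which tends to zero by (15). Lemma 6 completes the proof of (a).

*Proof of (b).* We first bound $\gamma_\theta$ from above. Let $\theta\in\Theta_n$, $g\in\mathbb H_\theta$, $v=\mathcal P_\theta g$ and $t=\max_i|v(X_i)|$. By Lemmas 3(b) and 7, $Q(|v|>t)\le n^{-c}$. Since $m\lesssim1$, this set has relative volume at most $n^{-c'}$ in each of the $m^d$ cubes. By (9) and $k\lesssim N$, we get $\sup_T|v|\le t\exp(Nn^{-c''})$. Lemma 1(b) then gives
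$$|J(g)|\le(|\mathbf g|+\|g\|_\theta)\exp(Nn^{-c''}).$$
So, by (7),
$$\bar\gamma:=\sup_{\theta\in\Theta_n}\gamma_\theta\le\exp(Nn^{-c}). \tag{17}$$
By (16) and (17), $n\zeta\bar\gamma\to0$.

Write $\hat J(y)$ for the value of $J(\hat\eta_n)$ when $Y=y$. For $y\in G_n$, the posterior mean exists by Lemma 6 and the boundedness of $\tau$ on $\Theta_n$. Let $\tilde J(y)$ be the average of $w_\theta'y$ under the posterior of $\theta$ conditioned on $\Theta_n$. The second expression in (7) gives, for $y\in G_n$ and $\theta\in\Theta_n$,
$$|w_\theta'y|\le C\sqrt n\,\bar\gamma,\qquad|w_\theta'\mathbf f-J(f)|\le\zeta\bar\gamma. \tag{18}$$
Since $M_n\ge N^2$, Lemma 6, (17) and (18) show that $\hat J-\tilde J=o(1)$ uniformly on $G_n$.

Now let $y$ and $y+t\mathbf f$ both lie in $G_n$, with $|t|\le1$. By (5), $\mathbf f'\Sigma^{-1}\mathbf f\le\zeta^2$ on $\Theta_n$. The logarithms of the $N(0,\Sigma)$ density at the two points therefore differ by at most
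$$|\mathbf f'\Sigma^{-1}y|+\tfrac12\mathbf f'\Sigma^{-1}\mathbf f\le C\sqrt n\,\zeta .$$
So the two conditioned posteriors of $\theta$ have a density ratio $1+O(\sqrt n\,\zeta)$. By (18),
$$\tilde J(y+t\mathbf f)=\tilde J(y)+tJ(f)+O(n\zeta\bar\gamma),$$
and hence, uniformly,
$$\hat J(y+t\mathbf f)=\hat J(y)+tJ(f)+o(1). \tag{19}$$

Let $F_n=\{y\in G_n:|\hat J(y)|\le\exp(n^\kappa)\}$. By (15) and (19), the translates
$$F_n+in^{-5}\mathbf f,\qquad i=1,\dots,n^2,$$
are disjoint. Each shift has length at most $n^{-5/2}$, so it changes the $N(\boldsymbol\eta_0,\sigma_0^2I)$ probability of a set by at most $Cn^{-5/2}$. Consequently,
$$n^2\left\{P_0(Y\in F_n)-Cn^{-5/2}\right\}\le1 .$$
Both $P_0(Y\in F_n)$ and $P_0(Y\notin G_n)$ are thus $O(n^{-2})$, and (b) follows from the Borel–Cantelli lemma. $\square$

**A.8. Proof of Theorem 4.** Define $s=\alpha(d+1)/d$, so that $\epsilon_n=n^{-\alpha/(2\alpha+d)}$. We do not assume S($s$) or H. Apart from $\eta_0$ being bounded and nonzero, those assumptions were used only to prove (10), which we now obtain in another way.

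We use Theorem 3.1 of van der Vaart and van Zanten (2009). It concerns the squared-exponential process of unit amplitude, with a gamma prior on $A^d$, and a function $w_0\in C^\alpha(T)$. It gives a sequence $\tilde\epsilon_n\lesssim\epsilon_n$ such that the uniform ball of radius $\tilde\epsilon_n$ about $w_0$ has prior probability at least $\exp(-n\tilde\epsilon_n^2)$ for large $n$.

Apply this to $w_0=\eta_0/\tau$ for each $\tau$. By countable additivity, the same constants serve for a bounded set of amplitudes of positive prior probability. So, for some $\bar\epsilon_n=\epsilon_n(\log n)^C$, the set
$$U_n=\left\{(\eta,\sigma):\sup_T|\eta-\eta_0|\le\bar\epsilon_n,\ |\sigma-\sigma_0|\le1/n\right\}$$
has prior probability at least $\exp(-n\bar\epsilon_n^2)$.

When $|e|^2\le2n$, the log likelihood ratio of a point of $U_n$ to $(\eta_0,\sigma_0)$ is at least
$$-Cn\bar\epsilon_n^2+\sigma_0e'(\boldsymbol\eta-\boldsymbol\eta_0)/\sigma^2 .$$
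The prior average of the last term over $U_n$ is a centered normal variable with variance at most $Cn\bar\epsilon_n^2$. It therefore exceeds $-n\bar\epsilon_n^2$ for all large $n$, almost surely. Jensen's inequality now gives (10), and Lemmas 6–8 apply.

The tail condition gives $\int_{\tau>n^{2/q}}\tau\,d\pi\le e^{-n^2/2}$. Since $\mathrm E_0\Lambda_\theta=1$, Markov's inequality and the Borel–Cantelli lemma show that
$$\int_{\tau>n^{2/q}}\tau\Lambda_\theta\,d\pi\le e^{-n}$$
for all large $n$, almost surely. On $\Theta_n$, inequality (6) gives $\mathrm E_\theta\|\eta\|_2\le C\tau\sqrt n$. Since $M_n=o(n)$, the parameters in $\Theta_n$ with $\tau>n^{2/q}$ contribute at most $e^{-n/2}$ to the posterior expectation of $1+\|\eta\|_2$.

The remaining parameters in $\Theta_n$ have $k\le CL\le C'\log n$. For them, Lemma 7 gives $(mk^2)^d\lesssim N^{d+1}\le n^{1-c}$. Since $D=d$, Lemma 3(c) applies to $V_\theta$, and the argument of Section A.6 gives both conclusions. $\square$
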